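# Pooling Calibrated Teachers Without Labels: Optimal Regret and the Price of Missing Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that averages the logits of several teachers must learn how to weight them. When $m$ calibrated teachers forecast $n$ classes for $T$ rounds, Neyman and Roughgarden (2023) achieve regret $\mathrm{poly}(m,n)\sqrt T\log T$ by observing every label. We determine the optimal regret of a student that observes no labels. First, for unrestricted forecasts it is
$$\sqrt T+\min\{\sqrt{mT},\,(m^2nT)^{1/3}\}$$
up to logarithmic factors, and exactly $\Theta(\sqrt T)$ for fixed $m,n$. This improves on their bound while using less feedback. Second, when forecasts are bounded away from zero, it is $\Theta(\log T)$ for two teachers, $\widetilde\Theta(T^{1/3})$ for three, and $\Theta(\sqrt T)$ for four or more. With labels, all three cases have logarithmic regret. The upper bounds rest on the decomposition of gain into KL misfit and a cross term, which comes from the theory of weak-to-strong generalization.

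## 1 Introduction

Ground truth is often unavailable for the tasks on which we most want good predictions. Weak-to-strong generalization (Burns et al., 2023) shows that a student can surpass a teacher while learning only from that teacher's predictions. Yao et al. (2025) explain this for KL losses. The student's gain equals its misfit to the teacher plus a cross term, and the cross term has a favorable sign when the student's class is convex and contains the truth.

A related problem arises in forecast aggregation. In the model of Neyman and Roughgarden (2023), a student repeatedly chooses weights for a logarithmic pool of calibrated forecasts and competes with the best weights in hindsight. The teachers may be arbitrarily correlated, their joint behavior may change in every round, and no pool need be correct. Their algorithm relies on seeing each outcome. To our knowledge, the following questions have not been answered: *Can the best pool be learned with no labels at all? If so, how much regret do the missing labels cost?*

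We answer both. Firstly, for unrestricted forecasts, we give a label-free student and a lower bound that match in $m$, $n$ and $T$ up to logarithmic factors. Secondly, we deduce a weak-to-strong guarantee that needs no realizability assumption. From unlabeled data, the student improves on every teacher by that teacher's misfit to the best pool, up to a vanishing error.

We then study forecasts with a probability floor, where the optimal exponent of $T$ depends on the number of teachers. Calibration provides an unbiased, label-free estimate of the cross term, and the misfit can absorb the noise in this estimate. With two teachers, the noise variance is at most a constant times the misfit. With three, it is at most a constant times the square root of the misfit. With four, it can be large while the misfit is zero.

## 2 Related Work

**Weak-to-strong generalization.** Charikar et al. (2024) relate gain to misfit under squared loss. Yao et al. (2025) and Mulgund and Pabbaraju (2025) extend the relation to KL and Bregman divergences. We take from Yao et al. the KL decomposition behind their Theorem 5.1, and the principle behind their Theorem 4.1 that a small misfit limits the gain. They control the cross term through realizability, whereas we estimate it through calibration.

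**Pooling calibrated forecasts.** The closest work is Neyman and Roughgarden (2023). With labels, they prove regret $O(m^{(3-\alpha)/2}n\sqrt T\log T)$ for any fixed $\alpha\in(0,1/2)$ and large $T$. Their $\Omega(\sqrt T)$ lower bound applies to mirror descent with a constant step size. Babichenko and Garber (2018) also learn logit weights from labels, under a conditional independence model. Guo et al. (2026) observe that the joint pattern of calibrated reports already constrains the outcome, and they build a max–min benchmark from these constraints. Our benchmark is the best pool for the realized, unseen labels.

**Label-free objectives.** The split of a pool's loss into teacher losses and a label-free term is classical (Heskes, 1998). Balsubramani and Freund (2015) and Patrini et al. (2016) learn from unlabeled data together with a few label statistics. Here calibration supplies those statistics. Our argument for three teachers is a quantitative logarithmic analogue of the result that linear pools of distinct calibrated forecasts are uncalibrated (Ranjan and Gneiting, 2010).

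**Online learning.** We use continuous exponential weights and their volume argument (Cover, 1991; Blum and Kalai, 1999; Hazan et al., 2007). We also use the conversion of variance bounds into fast rates (Koolen et al., 2016). Cube-root regret caused by weak curvature appears in one-dimensional logistic regression (Hazan et al., 2014).

## 3 Preliminaries

### 3.1 Pooling Without Labels

Let $m,n\ge2$ and $T\ge m$, and let $\Delta_m$ be the probability simplex. Teacher $i$ reports a strictly positive forecast $p^i\in\Delta_n$ of a label $y\in[n]$. For $w\in\Delta_m$, the logarithmic pool and its loss are
$$p_w(j)=\frac1{Z(w)}\prod_{i=1}^m p^i(j)^{w_i},\qquad \ell(w)=-\log p_w(y),$$
where $Z(w)$ normalizes $p_w$. The function $\ell$ is convex. A law of $(p^1,\dots,p^m,y)$ is *calibrated* if $\mathbb P(y=j\mid p^i)=p^i(j)$ for all $i,j$.

In round $t$, the student chooses $w_t\in\Delta_m$. An adversary who knows $w_t$ and the whole past chooses a calibrated law, from which the forecasts and the label are drawn. **The student sees the forecasts, but never the label or its own loss.** Its regret is
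$$\mathbb E\Big[\sum_{t=1}^T\ell_t(w_t)-\min_{u\in\Delta_m}\sum_{t=1}^T\ell_t(u)\Big].$$
Apart from the hidden labels, this is the game of Neyman and Roughgarden (2023). We write $\mathbb E_t$ for expectation given everything before the draw in round $t$.

**Setting 1: Unrestricted forecasts.** Every calibrated law is allowed. The minimax regret over possibly randomized students is $\mathcal R(m,n,T)$.

**Setting 2: Probability floor.** All forecasts satisfy $p^i(j)\ge\gamma$ for a known $\gamma>0$. The minimax regret is $\mathcal R_\gamma(m,n,T)$.

### 3.2 Gain, Misfit and Calibration

For $w,u\in\Delta_m$, define the *gain* $G=\ell(w)-\ell(u)$ and the *misfit* $K=\mathrm{KL}(p_w\|p_u)$. Let $\phi(x)=e^x-1-x$.

**Lemma 3.1** (Proved in Appendix A.1). *For all forecasts and every label,*
$$G=\nabla\ell(w)\cdot(w-u)-K,\qquad K\ge p_w(y)\,\phi(G).$$

In the first relation, the label enters the right-hand side only through the cross term. To estimate that term, let $H$ denote Shannon entropy and define
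$$\hat\ell(w)=\sum_i w_iH(p^i)+\log Z(w),\qquad \xi_i=-\log p^i(y)-H(p^i).$$
The student can compute $\hat\ell$ from the forecasts. Let $M=\max_i\log(1/p^i(y))$.

**Lemma 3.2** (Proved in Appendix A.1). *We have $\ell(w)=\hat\ell(w)+\xi\cdot w$ and $0\le\ell(w)\le M$. Under a calibrated law,*
$$\mathbb E\,\xi_i=0,\qquad \mathbb E\,\frac1{p^i(y)}=n.\tag{1}$$
*Consequently, for fixed $w$ and $a>0$, we have $\mathbb P(p_w(y)<a)\le na$ and $\mathbb P(M>a)\le mne^{-a}$.*

*Remark.* Our upper bounds use calibration only through (1). They therefore hold under marginal calibration, which requires only $\mathbb P(y=j\mid p^i(j))=p^i(j)$.

## 4 Results for Unrestricted Forecasts

### 4.1 Regret Bounds

Write $\Phi=\min\{\sqrt{mT},(m^2nT)^{1/3}\}$.

**Theorem 4.1** (Proved in Appendices A.2–A.4). *There are absolute constants $c,C>0$ such that*
$$c\Big(\sqrt T+\frac{\Phi}{\sqrt{\log T}}\Big)\le\mathcal R(m,n,T)\le C\Big(\sqrt T\log^2(mn)+\Phi\log^3(mnT)\Big).$$
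*In particular, $\mathcal R(m,n,T)=\Theta(\sqrt T)$ for fixed $m$ and $n$.*

**Upper bound.** The student plays the mean $w_t$ of the density
$$\pi_t(u)\propto\exp\Big(\beta H(u)-\eta\sum_{s<t}\hat\ell_s(u)\Big),\qquad \eta=\frac m{2\Phi},\quad\beta=\eta\sqrt T,\tag{2}$$
on $\Delta_m$. The entropy term limits the effect of the noise $\xi$. The misfit cancels the remaining cost of a round unless the pool assigns a very small probability to the label, and calibration makes such rounds rare. Compared with Neyman and Roughgarden (2023), the leading term in $T$ has no factor $\log T$ and depends only logarithmically on $m$ and $n$.

**Lower bound.** The term $\sqrt T$ already appears with two teachers and two classes. One teacher is almost always certain, so the weights matter only on the rare rounds where it is not. Calibration does determine how the other teacher performs on those rounds, but only through a frequency that is too noisy to measure. The term $\Phi$ comes from teachers that are informative on disjoint rare events.

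### 4.2 A Weak-to-Strong Guarantee

Suppose the rounds are i.i.d. from a calibrated law. Let $\mathcal L(w)=\mathbb E\,\ell(w)$, and let $w^\star$ minimize $\mathcal L$. The risk of teacher $i$ is $\mathcal L(e_i)$.

**Corollary 4.2** (Proved in Appendix A.5). *Let $\bar w$ be the average of the weights played by (2). For every teacher $i$,*
$$\mathbb E\,\mathcal L(\bar w)\le\mathcal L(e_i)-\mathbb E\,\mathrm{KL}(p_{w^\star}\|p^i)+\widetilde O\Big(\frac1{\sqrt T}+\frac\Phi T\Big).$$

The true conditional distribution need not be a pool, and the teachers need not be conditionally independent.

## 5 Results Under a Probability Floor

With a floor, $\ell$ is exp-concave. A student that sees labels therefore has regret $O(\log T)$ for every fixed $m$ (Hazan et al., 2007). Without labels there are three regimes.

**Theorem 5.1** (Proved in Appendices A.3 and A.7). *Fix $m,n\ge2$ and $0<\gamma\le1/(4n)$. With constants depending on $m,n,\gamma$:*

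1. *if $m=2$, then $\mathcal R_\gamma=\Theta(\log T)$;*
2. *if $m=3$, then $\Omega(T^{1/3})\le\mathcal R_\gamma\le O(T^{1/3}\log^{2/3}T)$;*
3. *if $m\ge4$, then $\mathcal R_\gamma=\Theta(\sqrt T)$.*

**Upper bound.** The first two cases follow from a comparison of noise with misfit.

**Lemma 5.2** (Proved in Appendix A.6). *For a calibrated law with floor $\gamma$ and fixed $w,u\in\Delta_m$,*
$$\mathbb E\big(\xi\cdot(w-u)\big)^2\le C_{n,\gamma}\cdot\begin{cases}\mathbb E K&\text{if } m=2,\\ \sqrt{\mathbb E K}&\text{if } m=3.\end{cases}$$

With three teachers, any change of weights trades one teacher against a pool of the other two. If the misfit is small, that pool is close to a calibrated forecast. By the second identity in (1), this is possible only when the two pooled teachers nearly agree or one of them has almost all the weight. In both cases the noise is small.

**Lower bound.** With four teachers, two different pairs can have the same pool. The loss is then flat in a direction where its label-free estimate is noisy. With three teachers, disagreement on a fraction $\rho$ of the rounds forces curvature of order $\rho^2$, and the hardest choice is $\rho\asymp T^{-1/3}$.

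## 6 Conclusion

Calibration is enough to learn the best logarithmic pool without labels, even against an adaptive adversary. For unrestricted forecasts we determined the minimax regret in all parameters up to logarithmic factors. Under a probability floor, labels do not change the rate for two teachers. They reduce it to $\log T$ from about $T^{1/3}$ for three teachers, and from $\sqrt T$ for four or more.

## Limitations

The results assume exact calibration, which a student without labels cannot verify. Logarithmic gaps remain in Theorem 4.1 and in the case $m=3$ of Theorem 5.1. Our students compute exact means of log-concave densities, and we do not analyze their running time. We report no experiments.

# Appendix

## A Proofs

We write $\operatorname{osc}(s)=\max_js_j-\min_js_j$. Two scalar inequalities are used throughout. For $x\in\mathbb R$ and $\kappa\in[0,1]$,
$$\phi(x)\ge\frac{x^2}{2+|x|},\qquad\phi(\kappa x)\le\kappa^2\Big(1+\frac{|x|}2\Big)\phi(x).\tag{3}$$
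For $x\ge0$, both follow from the power series. For $x=-a<0$, the first is the standard inequality $e^{-a}\ge(2-a)/(2+a)$. The second then follows from $\phi(\kappa x)\le\kappa^2x^2/2$.

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Let $s=\sum_i(w_i-u_i)\log p^i$ and $z=\log Z(w)-\log Z(u)$. Then $\log p_w(j)-\log p_u(j)=s_j-z$, so $G=z-s_y$ and $K=p_w\cdot s-z$. Since $\partial_i\ell(w)=(p_w-e_y)\cdot\log p^i$,
$$G+K=(p_w-e_y)\cdot s=\nabla\ell(w)\cdot(w-u).\tag{4}$$
The misfit is also a weighted Itakura–Saito divergence:
$$K=\sum_jp_w(j)\,\phi\Big(\log\frac{p_u(j)}{p_w(j)}\Big).\tag{5}$$
Every term is nonnegative, and the term $j=y$ equals $p_w(y)\phi(G)$. ∎

*Proof of Lemma 3.2.* The decomposition follows from $\ell(w)=-\sum_iw_i\log p^i(y)+\log Z(w)$. Conditioning on $p^i$ gives (1). By the AM–GM inequality, $Z(w)\le1$, and hence
$$\frac1{p_w(j)}\le\prod_ip^i(j)^{-w_i}\le\sum_i\frac{w_i}{p^i(j)}.\tag{6}$$
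This gives $\ell(w)\le M$ and $\mathbb E[1/p_w(y)]\le n$. Also $\mathbb Ee^M\le mn$ by (1). Markov's inequality gives both tail bounds. ∎

### A.2 Proof of the Upper Bound in Theorem 4.1

We use the following published inequality.

**Lemma A.1** (Brascamp and Lieb, 1976; for convex domains see Bobkov and Ledoux, 2000). *Let $\pi\propto e^{-V}$ be a probability density on a bounded open convex set, where $V$ is $C^2$ and $\nabla^2V\succ0$. For every linear function $f$,*
$$\operatorname{Var}_\pi f\le\mathbb E_\pi\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle.$$

Put $\Lambda=\log(mn)$, $L=\log(mnT)$ and $B_t=M_t+\log n$. Lemma 3.2 gives $\|\xi_t\|_\infty\le B_t$ and $\mathbb E_tB_t^2\le C\Lambda^2$. It also shows that $\hat\ell_t$ varies by at most $3B_t$ on $\Delta_m$. Let $\kappa=2\eta=m/\Phi$. Since $T\ge m$, we have $\kappa\le1$.

**The first step: exponential weights.** Define
$$\delta_t=\frac1\eta\log\mathbb E_{u\sim\pi_t}\,e^{\eta(\hat\ell_t(w_t)-\hat\ell_t(u))}.$$
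The normalizing constants in (2) telescope, so
$$\sum_t\hat\ell_t(w_t)=\sum_t\delta_t-\frac1\eta\log\mathbb E_{\pi_1}e^{-\eta\sum_t\hat\ell_t}.$$
Fix $u$. The set $(1-\frac1T)u+\frac1T\Delta_m$ has $\pi_1$-measure at least $T^{-m}m^{-\beta}$. On this set, convexity gives $\hat\ell_t\le\hat\ell_t(u)+3B_t/T$. Hence, for all $u$ simultaneously,
$$\sum_t\big(\hat\ell_t(w_t)-\hat\ell_t(u)\big)\le\sum_t\delta_t+2\Phi\log T+\sqrt T\log m+\frac3T\sum_tB_t.\tag{7}$$

**The second step: the noise.** We work in the relative interior of $\Delta_m$. In a tangent direction $h$, the Hessian of $-\log\pi_t$ is at least $\beta\sum_ih_i^2/u_i\ge\beta\|h\|_1^2$. Lemma A.1 therefore bounds the variance of $a\cdot u$ by $\|a\|_\infty^2/\beta$. The same bound holds for every tilt of $\pi_t$ by the exponential of a linear function. Integrating the second derivative of the log moment generating function gives
$$\log\mathbb E_{\pi_t}e^{a\cdot(u-w_t)}\le\frac{\|a\|_\infty^2}{2\beta}.$$
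Let $G_t(u)$ and $K_t(u)$ be the gain and misfit for the pair $(w_t,u)$. Then $\hat\ell_t(w_t)-\hat\ell_t(u)=G_t(u)+\xi_t\cdot(u-w_t)$. By Cauchy–Schwarz,
$$\delta_t\le\delta_t'+\frac{B_t^2}{\sqrt T},\qquad\delta_t'=\frac1\kappa\log\mathbb E_{\pi_t}e^{\kappa G_t}.\tag{8}$$

**The third step: the misfit.** Because $w_t$ is the mean of $\pi_t$, the cross term in Lemma 3.1 averages to zero. Thus $\mathbb E_{\pi_t}G_t=-\mathbb E_{\pi_t}K_t\le0$. The values of $G_t$ lie in an interval of length $M_t$ that contains zero, so Hoeffding's lemma gives $\delta_t'\le\kappa M_t^2/8$.

Let $q_t=p_{w_t}(y_t)$. Lemma 3.1 and (3) also give
$$\mathbb E_{\pi_t}e^{\kappa G_t}-1=\mathbb E_{\pi_t}\big[\phi(\kappa G_t)-\kappa K_t\big]\le\kappa\Big(\kappa\big(1+\tfrac{M_t}2\big)-q_t\Big)\mathbb E_{\pi_t}\phi(G_t).$$
Hence $\delta_t'\le0$ unless $q_t<\kappa(1+M_t/2)$.

We split according to whether $M_t\le3L$. By Lemma 3.2,
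$$\mathbb E_t\big[M_t^2\mathbf 1\{M_t>3L\}\big]\le mne^{-3L}(9L^2+6L+2)\le C/T.$$
Using the tail bound for $q_t$ on the remaining event, we obtain
$$\sum_t\mathbb E\,\delta_t'\le CL^3\,\kappa T\min\{1,n\kappa\}+C\le C'L^3\Phi.\tag{9}$$
The last inequality holds because $\kappa T=\Phi$ when $\Phi=\sqrt{mT}$, and $n\kappa^2T=\Phi$ otherwise.

**The final step: the true loss.** For every $u$,
$$\sum_t\big(\ell_t(w_t)-\ell_t(u)\big)\le\sum_t\big(\hat\ell_t(w_t)-\hat\ell_t(u)\big)+\sum_t\xi_t\cdot w_t+\max_i\sum_t(-\xi_{t,i}).$$
The middle sum has mean zero. For the last one, take $\lambda=1/(\Lambda\sqrt T)$. Then $-\lambda\xi_{t,i}\le\lambda\log n\le1$. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives $\mathbb E_te^{-\lambda\xi_{t,i}}\le e^{C/T}$. The expected maximum is therefore at most $(\log m+C)/\lambda=O(\Lambda^2\sqrt T)$. Combining this with (7)–(9) proves the upper bound. ∎

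### A.3 Lower Bounds from Hidden Labels

**Two reductions.** Duplicating a teacher shows that the minimax regret is nondecreasing in $m$. Splitting a class uniformly into several classes preserves calibration and all loss differences, so $\mathcal R$ is nondecreasing in $n$. The same splitting turns a binary instance with floor $1/4$ into an $n$-class instance with floor $1/(4n)$.

The following lemma therefore gives the term $\sqrt T$ in Theorem 4.1, and the lower bounds for $m\ge3$ in Theorem 5.1.

**Lemma A.2.** *$\mathcal R(2,2,T)$ and $\mathcal R_{1/4}(4,2,T)$ are $\Omega(\sqrt T)$, and $\mathcal R_{1/4}(3,2,T)=\Omega(T^{1/3})$.*

*Proof.* We describe a binary law by a table of odds vectors $o\in(0,\infty)^m$ with masses. Draw a row with probability proportional to its mass, and draw $y$ uniformly and independently. Teacher $i$ assigns probability $o_i/(1+o_i)$ to $y$. Three facts follow directly.

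- Teacher $i$ is calibrated if $\operatorname{mass}(o_i=r)=r\cdot\operatorname{mass}(o_i=1/r)$ for all $r$.
- The loss is $\ell(w)=\log\big(1+\prod_io_i^{-w_i}\big)$.
- A row and its coordinatewise reciprocal produce the same distribution of forecasts.

**The first step: the instances.** Each instance has two versions, indexed by $\sigma=\pm1$. Put $c_+=1$ and $c_-=-2$. The last row of each instance is its *hidden row*.

| Instance | Odds | Mass of each listed row |
|---|---|---|
| $m=2$ | $(2,O)$ | $2-c_\sigma\tau$ |
| | $(\frac12,O)$ | $1$ |
| | $(2^\sigma,1)$ | $\tau$ |
| $m=3$ | $(2,2,2+\rho)$ | $2+\rho$ |
| | $(\frac12,\frac12,\frac1{2+\rho})$ | $1$ |
| | $(2,\frac12,1)$, $(\frac12,2,1)$ | $\rho+c_\sigma\tau$ |
| | $(2^\sigma,2^\sigma,1)$ | $\tau$ |
| $m=4$ | $(2,2,2,2)$ | $1$ |
| | $(2,\frac12,1,1)$, $(\frac12,2,1,1)$ | $1+c_\sigma\tau$ |
| | $(1,1,2,\frac12)$, $(1,1,\frac12,2)$ | $1$ |
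| | $(2^\sigma,2^\sigma,1,1)$ | $\tau$ |

For $m=2$, the entry $O$ is drawn independently. It equals $N$ with probability $N/(N+1)$ and $1/N$ otherwise, where $N$ is chosen below. For $m\in\{2,4\}$, take $\tau=1/(17\sqrt T)$. For $m=3$, take $\rho=T^{-1/3}/14$ and $\tau=3\rho^2$.

All masses are positive, and every total mass lies in $[1,6]$. Summing masses verifies calibration. For example, teacher 1 in the instance $m=3$ has mass $2(1+\rho+\sigma\tau)$ at odds $2$ and mass $1+\rho+\sigma\tau$ at odds $\frac12$. The instances $m=3,4$ have floor $1/4$.

**The second step: no weights suit both versions.** Let $A_\sigma(w)$ be the mass-weighted sum of the expected losses of the rows, and let $D_\sigma=A_\sigma-\min A_\sigma\ge0$. Let $x$ be the total weight on the teachers whose odds in the hidden row differ from $1$. The hidden rows contribute
$$\tau\log(1+2^{-x})+\tau\log(1+2^x)\ge\tau\log4$$
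to $A_+(w)+A_-(w)$.

Choose $u_+$ with $x=\frac12$ and $u_-$ with $x=0$. In both, divide the weight equally within each of the two groups of teachers. The hidden rows contribute $\tau\log(2+\sqrt2)$ to $A_+(u_+)+A_-(u_-)$.

We claim that the loss of $u_\sigma$ on the other rows is within $\tau/20$ of the minimum on those rows.

- For $m=2$, this loss is nonnegative for all weights. At $u_\pm$ it is at most $4\log(1+2N^{-1/2})+4\log(1+2N)/(N+1)$, which is below $\tau/20$ for large $N$.
- For $m=4$, the first row has constant loss. A reciprocal pair of rows with equal masses has least loss when the pooled odds are $1$, as they are at $u_\pm$.
- For $m=3$, the pair of equal masses is handled in the same way. The first two rows contribute $(2+\rho)\log(1+e^{-z})+\log(1+e^z)$, where $z=\log2+w_3\log(1+\rho/2)$. This function has second derivative at most $1$ and is minimized at $\log(2+\rho)$, which is within $\rho/2$ of $z$. The excess is at most $\rho^2/8\le\tau/20$.

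Since $\log\frac4{2+\sqrt2}>0.15$, we obtain $D_+(w)+D_-(w)\ge\tau/20$ for all $w$.

**The final step: the versions are hard to distinguish.** Let $\mu_\pm$ be the vectors of row masses, with the two hidden rows identified. The distribution of the forecasts given the row does not depend on $\sigma$. Moreover,
$$\|\sqrt{\mu_+}-\sqrt{\mu_-}\|_2^2\le\sum\frac{(\mu_+-\mu_-)^2}{\mu_+}\le\frac1{16T},$$
because the sum is at most $18\tau^2$ for $m=2,4$ and at most $18\tau^2/\rho$ for $m=3$.

Normalizing the masses increases this squared Hellinger distance by a factor of at most $4$. The squared distance is subadditive over independent rounds, and its square root bounds total variation. The two laws of the student's observations are therefore within total variation $1/2$. Hence, for every $t$,
$$\mathbb E_+D_+(w_t)+\mathbb E_-D_-(w_t)\ge\tau/40.$$
Against i.i.d. draws from version $\sigma$, the regret is at least $\frac16\sum_t\mathbb E_\sigma D_\sigma(w_t)$. One of the two versions thus forces regret at least $\tau T/480$. ∎

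### A.4 Proof of the Remaining Lower Bound in Theorem 4.1

If $m<\log(336\sqrt T)$, then $\Phi=O(\sqrt{T\log T})$ and Lemma A.2 suffices. Assume from now on that $m\ge\log(336\sqrt T)$.

If $n>2\sqrt{T/m}$, we replace $n$ by $\lfloor2\sqrt{T/m}\rfloor$, which leaves $\Phi$ unchanged. It is then enough to prove regret $\Omega(X)$, where $X=(m^2nT)^{1/3}\ge m$.

**The first step: the instance.** Set
$$c=\tfrac1{168},\qquad\omega=c\,(mn^2/T)^{1/3}\le\tfrac12,\qquad q=\frac{\omega}{n-1}.$$
Let $p^0=(q,\dots,q,1-\omega)$. For $j<n$, let $r_j(l)\propto p^0(l)e^{m\mathbf 1\{l=j\}}$. Since $1/q\le336\sqrt T\le e^m$, we have $r_j(j)\ge\frac12$. The average $\bar r$ of the $r_j$ satisfies $\omega\bar r\le p^0$ coordinatewise.

Rounds are i.i.d., and each is *special* with probability $\omega$. In a special round, draw $i\in[m]$ and $j\in[n-1]$ uniformly. Teacher $i$ reports $r_j$, the others report $p^0$, and $y\sim r_j$. In any other round, all teachers report $p^0$, and $y$ has distribution
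$$\frac{(1-\omega/m)\,p^0-\omega(1-1/m)\,\bar r}{1-\omega}.$$
This is a probability vector, and it makes the report $p^0$ calibrated. The reports $r_j$ are calibrated by construction.

**The second step: the comparator.** The expected loss is convex and symmetric in $w$, so no student beats the uniform weights in expectation. Weights matter only in special rounds, where
$$\ell(w)=-\log p^0(y)-mw_i\mathbf 1\{y=j\}+\log(1-q+qe^{mw_i}).$$
Call a special round with $y=j$ a *hit* for teacher $i$. Form $\lfloor m/2\rfloor$ pairs of teachers. In each pair, give weight $2/m$ to the teacher with more hits and $0$ to the other. An unpaired teacher keeps weight $1/m$.

For these weights, the last term of the loss lies in $[0,7q]$. If $S$ is the difference in hits within one pair, the regret is therefore at least
$$\lfloor m/2\rfloor\,\mathbb E|S|-7q\omega T\ \ge\ \frac m3\,\mathbb E|S|-14c^2X.$$

**The final step.** The variable $S$ is a sum of independent symmetric $\{-1,0,1\}$ variables. Its variance satisfies $V\ge\omega T/m=c(X/m)^2$, and $\mathbb ES^4\le V+3V^2$. By Hölder's inequality,
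$$\mathbb E|S|\ge\frac{V^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac12\min\{V,\sqrt V\}\ge\frac{cX}{2m}.$$
The regret is at least $cX/6-14c^2X=cX/12$. ∎

### A.5 Proof of Corollary 4.2

Since $0\le\ell\le M$, the risk $\mathcal L$ is continuous and $w^\star$ exists. By convexity, $\mathbb E\mathcal L(\bar w)-\mathcal L(w^\star)$ is at most the regret divided by $T$.

Consider the difference quotients of $\ell$ at $w^\star$ in the direction $e_i-w^\star$. They have nonnegative expectation, and they are bounded above by the integrable variable $\ell(e_i)-\ell(w^\star)$. They decrease to $\nabla\ell(w^\star)\cdot(e_i-w^\star)$. By monotone convergence, this limit has nonnegative expectation. Lemma 3.1 then gives
$$\mathcal L(e_i)-\mathcal L(w^\star)\ge\mathbb E\,\mathrm{KL}(p_{w^\star}\|p^i).$$
Combining the two bounds with Appendix A.2 proves the corollary. ∎

### A.6 Proof of Lemma 5.2

From here on, constants may depend on $n$ and $\gamma$. Let $b=\log(1/\gamma)$, $v=w-u$, $\theta^i=\log p^i\in[-b,0]^n$ and $s=\sum_iv_i\theta^i$. By (6), every pool has floor $\gamma$. Thus $K\le b$, and (3) and (5) give
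$$K\ge\frac{\gamma}{4(2+b)}\operatorname{osc}(s)^2.\tag{10}$$

Define
$$F(\theta)=(\operatorname{softmax}(\theta)-e_y)\cdot\theta,\qquad\Psi(\theta)=\sum_le^{\theta_l-\theta_y}.$$
Then $F(\theta^i)=\xi_i$ and $\Psi(\theta^i)=1/p^i(y)$. Both functions are smooth and unchanged when a constant is added to all coordinates. On $[-b,0]^n$, their first and second derivatives in a direction $h$ are therefore bounded in absolute value by $C\operatorname{osc}(h)$ and $C\operatorname{osc}(h)^2$. On the same set,
$$\nabla^2\Psi[h,h]=\sum_le^{\theta_l-\theta_y}(h_l-h_y)^2\ge\frac\gamma4\operatorname{osc}(h)^2.\tag{11}$$

**Two teachers.** Here $v=a(e_1-e_2)$, so
$$|\xi\cdot v|=|a|\,|F(\theta^1)-F(\theta^2)|\le C\operatorname{osc}(s).$$
The claim follows from (10).

**Three teachers.** The coordinates of $v$ sum to zero. After relabeling the teachers,
$$\pm v=a\big(\lambda e_1+(1-\lambda)e_2-e_3\big),\qquad a,\lambda\in[0,1].$$
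Put
$$\bar\theta=\lambda\theta^1+(1-\lambda)\theta^2,\qquad D=\operatorname{osc}(\bar\theta-\theta^3),\qquad J=\lambda(1-\lambda)\operatorname{osc}(\theta^1-\theta^2)^2.$$
Then $\operatorname{osc}(s)=aD$. Adding and subtracting $F(\bar\theta)$ gives $|\xi\cdot v|\le Ca(J+D)$. Since $a$, $J$ and $D$ are bounded, $(\xi\cdot v)^2\le C'a(J+D)$.

By (11),
$$\frac\gamma8J\le\lambda\Psi(\theta^1)+(1-\lambda)\Psi(\theta^2)-\Psi(\bar\theta).$$
By (1), each $\Psi(\theta^i)$ has mean $n$. Taking expectations gives
$$\frac\gamma8\,\mathbb EJ\le\mathbb E\big[\Psi(\theta^3)-\Psi(\bar\theta)\big]\le C\,\mathbb ED.$$
Therefore $\mathbb E(\xi\cdot v)^2\le C\,\mathbb E\operatorname{osc}(s)\le C'\sqrt{\mathbb EK}$, by (10) and Jensen's inequality. ∎

### A.7 Proof of Theorem 5.1

For $m\ge4$, the upper bound follows from Theorem 4.1. The lower bounds for $m\ge3$ were proved in Appendix A.3. It remains to prove the upper bounds for $m\le3$ and the lower bound for $m=2$.

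**The first step: the student.** Let $\hat g_t=\nabla\hat\ell_t(w_t)$, so that $\nabla\ell_t(w_t)=\hat g_t+\xi_t$. All coordinates of $\hat g_t$, $\xi_t$ and $\nabla\ell_t$ lie in $[-b,b]$. For $\eta\le1/(4b)$, define
$$W_t(u)=\prod_{r\le t}\big(1+\eta\,\hat g_r\cdot(w_r-u)\big).$$
The student plays the mean $w_t$ of the density proportional to $W_{t-1}$ on $\Delta_m$.

With this choice, the uniform average of $W_t$ equals $1$ for every $t$. Each factor is positive and affine in $u$, so $W_T\ge(1-1/T)^TW_T(u)$ on the set $(1-\frac1T)u+\frac1T\Delta_m$. It follows that
$$\log W_T(u)\le m\log T+\log4\quad\text{for all }u.\tag{12}$$

**The second step: the misfit absorbs the noise.** Fix $u$. Write $v=w_t-u$ and $k=\mathbb E_tK_t(u)$, and define
$$Y_t(u)=\eta G_t(u)-\log(1+\eta\,\hat g_t\cdot v).$$
By Lemma 3.1,
$$Y_t(u)=\eta\,\xi_t\cdot v-\eta K_t(u)+R_t,\qquad 0\le R_t\le\eta^2(\hat g_t\cdot v)^2.$$
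By (4) and (10), $(\hat g_t\cdot v)^2\le2(\xi_t\cdot v)^2+CK_t(u)$. Also $|Y_t|\le1$, so $e^{Y_t}\le1+Y_t+Y_t^2$. Using $\mathbb E_t\xi_t=0$, $K_t\le b$ and Lemma 5.2, we get
$$\mathbb E_te^{Y_t(u)}\le1-\eta k+C_1\eta^2\begin{cases}k&\text{if } m=2,\\ \sqrt k&\text{if } m=3.\end{cases}$$
The right-hand side is at most $1+\epsilon$. For $m=2$ we may take $\epsilon=0$, provided $\eta\le1/C_1$. For $m=3$ we may take $\epsilon=C_1^2\eta^3/4$.

**The third step: the best weights in hindsight.** Let $U$ be the set of points of $\Delta_m$ whose coordinates are multiples of $1/T$. Then $|U|\le(T+1)^m$, and restricting the comparator to $U$ costs at most $bm$. By the second step and Jensen's inequality,
$$\mathbb E\max_{u\in U}\sum_tY_t(u)\le\log|U|+T\epsilon.$$
Since $\eta\sum_tG_t(u)=\sum_tY_t(u)+\log W_T(u)$, inequality (12) bounds the regret by $O\big((\log T+T\epsilon)/\eta\big)$.

For $m=2$, a small constant $\eta$ gives $O(\log T)$. For $m=3$, the choice $\eta=(4b)^{-1}(\log T/T)^{1/3}$ gives $O(T^{1/3}\log^{2/3}T)$.

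**The final step: the lower bound for two teachers.** In the notation of Appendix A.3, take the rows $(2,1)$, $(\frac12,1)$, $(1,2)$, $(1,\frac12)$ with masses $2\alpha$, $\alpha$, $2(1-\alpha)$, $1-\alpha$. This law is calibrated and has floor $1/4$. With $x=w_1$, its risk is
$$\alpha\psi(x)+(1-\alpha)\psi(1-x),\qquad\psi(x)=\tfrac23\log(1+2^{-x})+\tfrac13\log(1+2^x).$$
The function $\psi$ is strongly convex on $[0,1]$, and $\psi'(1)=0$. Hence the minimizer $x_\alpha$ of the risk satisfies $f(x_\alpha)=\alpha$, where
$$f(x)=\frac{\psi'(1-x)}{\psi'(x)+\psi'(1-x)}.$$
The denominator is negative on $[0,1]$, so $f$ is Lipschitz. The excess risk at $x$ is therefore at least $c\,(f(x)-\alpha)^2$.

Draw $\alpha$ uniformly from $[0,1]$ and play i.i.d. rounds. The only information about $\alpha$ in a round is which teacher reports a nonuniform forecast, and this is a Bernoulli$(\alpha)$ observation. After $t-1$ such observations, the expected posterior variance of $\alpha$ is $1/(6(t+1))$. Summing over $t$ gives regret $\Omega(\log T)$. Class splitting extends the bound to every $n$. ∎
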